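# Semi-Reciprocal Hierarchical Clustering of Asymmetric Networks in $O(n^{2.4999})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Mémoli, Ribeiro, and Segarra compute admissible hierarchical clusterings of asymmetric networks through matrix powers in the min-max dioid. For their semi-reciprocal methods this takes time $O(n^{2.625-\eta})$, for a very small $\eta>0$, even with the fastest known min-max product. We show that the powers need never be formed. Every method of their paper, with fixed parameters, can be computed exactly and deterministically in time $O(n^{2.4998668})$. A polynomial improvement persists for secondary chains of length up to $n^{0.22}$. We also show that every semi-reciprocal method other than reciprocal clustering is at least as hard as verifying a minimum witness product, and that our exponent matches the best one we know of for that task.

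## I. Introduction

Hierarchical clustering summarizes pairwise dissimilarities by a nested family of partitions. For metric data, natural axioms single out one method, single linkage [3]. For asymmetric data, the axioms of value and transformation leave a range of *admissible* methods, whose extremes are reciprocal and nonreciprocal clustering [2].

Carlsson, Mémoli, Ribeiro, and Segarra [1] populate this range with grafting, convex combination, and semi-reciprocal methods. Their algorithmic result expresses all of these through min-max matrix powers. With the products of [6], [7], it gives running time $O(n^{2.688}\log n)$. The two extreme methods also have nearly quadratic algorithms [4], [5], and grafting and convex combinations add only quadratic work. The cost of the framework is therefore determined by the semi-reciprocal family and its two-parameter extension.

To our knowledge, the bound for these families has since improved only through faster min-max products. The exponent $(3+\omega)/2$ of Duan and Pettie [7] became $21/8=2.625$ with the bound $\omega\le 9/4$ on the matrix multiplication exponent [8]. Uznański [9] lowered it to $21/8-\eta$, where the parameters of the proof give $0<\eta<10^{-4}$.

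This paper lowers the clustering exponent to below $5/2$. A min-max product has $n^2$ entries, each of which has to be compared with its own threshold. A dendrogram has only $n-1$ mergings, and we show that one threshold *per row* is enough to find them.

In Section III we reduce clustering to such row-wise comparisons, using Borůvka's spanning tree algorithm [13]. In Section IV we perform the comparisons in batches and obtain the main result, Theorem 2. The batching adapts the value buckets of [6], [7], the blocking of Czumaj, Kowaluk, and Lingas for minimum witnesses [14], and the use of lookahead in dynamic algorithms [18]. The matrix multiplication routines are quoted from [10] and from [11], which builds on [12]. In particular, Proposition 4 is a transposed counterpart of the minimum witness bound of [11], and has the same exponent. Section V relates clustering to minimum witnesses in both directions, and Section VI concludes.

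## II. Preliminaries

A network $(X,A)$ consists of $n\ge2$ nodes and a nonnegative matrix $A$ that vanishes exactly on the diagonal. We identify $X$ with $\{1,\dots,n\}$. A chain is a sequence of nodes, and its cost is the largest dissimilarity from one node to the next. A clustering method outputs an ultrametric on $X$, or equivalently a dendrogram.

The dioid product is
$$(W\otimes M)(x,z):=\min_y\max\big(W(x,y),M(y,z)\big).$$
All matrix powers refer to this product, while $\min$, $\max$, and $\le$ act on matrices entrywise. Thus $A^j(x,z)$ is the least cost of a chain from $x$ to $z$ with at most $j$ links.

For a symmetric matrix $Q$, the *single linkage* matrix $\mathrm{SL}(Q)$ has zero diagonal, and its other entries are the minimum chain costs in $Q$. If $Q$ is nonnegative with zero diagonal, then $\mathrm{SL}(Q)=Q^{n-1}$.

The following formulas from [1] may be taken as definitions of the methods we study.

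**Theorem 1** ([1, Theorem 2 and Propositions 5 and 6]). *For integers $t,t'\ge1$, the matrix*
$$u^{t,t'}:=\Big(\max\big(A^{t},(A^T)^{t'}\big)\Big)^{n-1} \tag{1}$$
*is an ultrametric and defines an admissible method. The reciprocal, nonreciprocal, and semi-reciprocal ultrametrics are, respectively,*
$$u^{\mathrm R}=u^{1,1},\qquad u^{\mathrm{NR}}=u^{n-1,n-1},\qquad u^{\mathrm{SR}(t)}=u^{t-1,t-1}\quad(t\ge2).$$

The parameters bound the lengths of the *secondary chains* that may join two nodes in each direction. The grafting ultrametrics of [1] are obtained entry by entry from $u^{\mathrm R}$, $u^{\mathrm{NR}}$, and a fixed resolution. The convex combination of two outputs $u^1,u^2$ is $\mathrm{SL}(\theta u^1+(1-\theta)u^2)$.

We work on a RAM with words of $O(\log n)$ bits. Dissimilarities are arbitrary reals and are only compared, at unit cost, except when a convex combination is formed. Time $n^{e+o(1)}$ means $O(n^{e+\nu})$ for every fixed $\nu>0$. We use two deterministic algorithms for *ordinary* products of 0/1 matrices. Testing entries for positivity turns them into algorithms for Boolean products.

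*(M1) Dense products* ([10, Corollary 1.2]; see [9, Section 3] for the implementation). For fixed $s\in[1/2,1]$, a matrix with $O(n^s)$ rows and $n$ columns can be multiplied by an $n\times n$ matrix in time $n^{1+s+1/(4s)+o(1)}$.

*(M2) Sparse products* ([11, Corollary 7.8 and Remark 8.2]). A matrix with at most $\sqrt n$ rows and $n$ columns can be multiplied by an $n\times n$ matrix, given as a list of at most $n^{3/2}$ nonzero entries, in time $O(n^{2-\varepsilon})$. Here and below, $\varepsilon:=0.0002666$.

## III. Clustering from Row Tests

We first write (1) as a single linkage problem. We then show how to solve that problem with limited access to its input matrix.

### A. Symmetrization

The matrix inside the outer power in (1) need not be symmetric when $t\ne t'$. It can nevertheless be replaced by a symmetric one.

**Proposition 1.** *We have $u^{t,t'}=\mathrm{SL}(Q^{t,t'})$, where*
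$$Q^{t,t'}:=\min\Big(\max\big(A^t,(A^T)^{t'}\big),\ \max\big(A^{t'},(A^T)^{t}\big)\Big). \tag{2}$$

*Proof.* Let $P=\max(A^t,(A^T)^{t'})$, $u=P^{n-1}$, and $Q=Q^{t,t'}=\min(P,P^T)$. Since $P$ has zero diagonal, $u\le P$. By Theorem 1, $u$ is symmetric, so $u\le Q\le P$. Dioid powers preserve inequalities, and an ultrametric equals each of its powers. Hence
$$u=u^{n-1}\le Q^{n-1}\le P^{n-1}=u. \qquad\blacksquare$$

### B. Row tests and threshold products

Let $\delta=(\delta_x)_{x\in X}$ be a vector of resolutions. The *row test* of a matrix $W$ at $\delta$ is the Boolean matrix
$$[W]_\delta(x,z):=\mathbf 1\{W(x,z)\le\delta_x\}.$$
The *threshold product* of a Boolean matrix $V$ and a real matrix $M$, both $n\times n$, is
$$(V\star_\delta M)(x,z):=\bigvee_y\Big(V(x,y)\wedge\mathbf 1\{M(y,z)\le\delta_x\}\Big). \tag{3}$$
Each row of $V$ is thus multiplied by a different Boolean matrix, but these matrices are nested.

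A *flat expression* of size $k$ is a formula that combines dioid products of given $n\times n$ matrices by entrywise minima and maxima, with $k$ factors in total. For example, (2) is a flat expression of size $2(t+t')$ in $A$ and $A^T$.

**Proposition 2.** *A row test of a flat expression of size $k$ can be computed with at most $k$ threshold products and $O(kn^2)$ further operations.*

*Proof.* We have $(W\otimes M)(x,z)\le\delta_x$ exactly when some $y$ satisfies both $W(x,y)\le\delta_x$ and $M(y,z)\le\delta_x$. Therefore
$$[W\otimes M]_\delta=[W]_\delta\star_\delta M .$$
This evaluates the row test of each product from left to right. The results are combined by
$$[\min(W,W')]_\delta=[W]_\delta\vee[W']_\delta,\qquad [\max(W,W')]_\delta=[W]_\delta\wedge[W']_\delta. \tag{4}$$
$\blacksquare$

### C. Single linkage

A polylogarithmic number of row tests determines the whole dendrogram, as we show next.

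**Proposition 3.** *Let $Q$ be a symmetric $n\times n$ matrix whose entries belong to a given sorted list $\Lambda$ of polynomial length. Then $\mathrm{SL}(Q)$ can be computed with $O(\log^2 n)$ row tests of $Q$ and $O(n^2\log^2 n)$ further operations.*

*Proof.* Order the edges $\{x,y\}$ of the complete graph on $X$ lexicographically by
$$\big(Q(x,y),\ \min(x,y),\ \max(x,y)\big).$$
Borůvka's algorithm starts from the empty forest and, in each phase, adds the least edge leaving every component. It reaches a minimum spanning tree in at most $\lceil\log_2 n\rceil$ phases.

Consider one phase, and let $K_x$ be the component of $x$. Put
$$m_x:=\min_{y\notin K_x}Q(x,y).$$
Then $m_x\le\delta_x$ if and only if row $x$ of $[Q]_\delta$ has a one outside $K_x$. One row test therefore advances binary searches over $\Lambda$ for all $n$ values $m_x$ at once, and $O(\log n)$ tests determine them.

One more test, at $\delta_x=m_x$, gives for every $x$ the smallest index $y_x\notin K_x$ with $Q(x,y_x)=m_x$. Edges at $x$ of equal weight are ordered by their other endpoint. Hence $\{x,y_x\}$ is the least edge from $x$ that leaves $K_x$. Comparing these edges within each component completes the phase.

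At the end we know a minimum spanning tree and its weights. The entry $\mathrm{SL}(Q)(x,z)$ is the largest weight on the tree path from $x$ to $z$ [4]. A traversal from each node fills in the matrix in time $O(n^2)$. $\blacksquare$

## IV. Algorithms

It remains to evaluate (3), for which the definition gives a cubic algorithm. We take advantage of the nesting by treating rows with nearby resolutions together.

### A. Computing threshold products

Sort the $n^2$ entries of $M$ and the $n$ resolutions $\delta_x$ into one list, placing entries before resolutions in case of equality. Cut the list after every resolution and after every $n$-th entry of $M$. This produces at most $2n$ consecutive *slots*. Each holds at most $n$ entries, followed by at most one resolution.

Write $\sigma(y,z)$ for the index of the slot of $M(y,z)$ and $\sigma(x)$ for that of $\delta_x$. We say that row $x$ lies in slot $\sigma(x)$. By construction,
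$$M(y,z)\le\delta_x\iff\sigma(y,z)\le\sigma(x). \tag{5}$$
Call a row and an entry satisfying (5) an *active pair*. Starting from the zero matrix, we obtain (3) by setting output $(x,z)$ to one for every active pair with $V(x,y)=1$.

For a power of two $h$, partition the slots, starting from the first, into *$h$-blocks* of $h$ consecutive slots. Pad the last block with empty slots. For $h\le n$ there are $O(n/h)$ blocks, each with at most $h$ rows and $nh$ entries.

**Proposition 4.** *A threshold product can be computed deterministically in time $n^{2+1/(2+2\varepsilon)+o(1)}$.*

*Proof.* Let $a\le b\le c$ be the largest powers of two not exceeding $n^{(1-\varepsilon)/2}$, $n^{1/2}$, and $n^{s}$, respectively, where $s=(1+\varepsilon)/2$. The three partitions into blocks are nested, so every active pair falls in exactly one of four cases.

*Case 1: different $c$-blocks.* For each $c$-block, multiply its rows of $V$ by the indicator matrix of the entries in all earlier $c$-blocks. By (M1), the total time is
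$$O(n/c)\cdot n^{1+s+1/(4s)+o(1)}=n^{2+1/(4s)+o(1)}. \tag{6}$$

*Case 2: the same $c$-block, different $b$-blocks.* For each two $b$-blocks in a common $c$-block, multiply the rows of the later one by the indicator matrix of the entries of the earlier one. There are $O((n/b)(c/b))=O(n^s)$ such products.

*Case 3: the same $b$-block, different $a$-blocks.* For each $a$-block, multiply its rows by the indicator matrix of the entries in the earlier $a$-blocks of its $b$-block. There are $O(n/a)=O(n^s)$ such products.

Each product in Cases 2 and 3 involves at most $b\le\sqrt n$ rows and $nb\le n^{3/2}$ entries, so (M2) applies. Preparing its input and recording its output takes time $O(n^{3/2})$. The two cases therefore cost $O(n^{s+2-\varepsilon})=O(n^{(5-\varepsilon)/2})$.

*Case 4: the same $a$-block.* For each row, inspect every entry of its $a$-block and check (5) directly. This costs $O(n^2a)=O(n^{(5-\varepsilon)/2})$.

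The products in Cases 1–3 involve only active pairs, and every active pair is treated. The disjunction of all the results is thus (3). Sorting costs $O(n^2\log n)$. Finally, $1/(4s)=1/(2+2\varepsilon)\ge(1-\varepsilon)/2$, so (6) dominates. $\blacksquare$

Note that (6) bounds the cost of Case 1 for every fixed $s\in[1/2,1]$ and $c=\Theta(n^s)$. We will reuse it with other values of $s$.

### B. Algorithms for the admissible methods

Combining the preceding propositions gives the main result.

**Theorem 2.** *Each of the following can be computed exactly and deterministically in time $O(n^{2.4998668})$:*

1. *$\mathrm{SL}(Q)$, for any symmetric $Q$ given by a flat expression of size $n^{o(1)}$;*
2. *the ultrametrics $u^{\mathrm{SR}(t)}$ and $u^{t,t'}$ of any network, for $t,t'=n^{o(1)}$, and in particular for all fixed $t,t'$;*
3. *any convex combination of a fixed number of these methods and of the reciprocal, nonreciprocal, and grafting methods.*

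*Proof.* Let the expression in part 1 have size $k$. Every entry of $Q$ is an entry of one of its factors, so sorting these $kn^2$ numbers gives the list $\Lambda$. By Propositions 2 and 3, $O(k\log^2n)$ threshold products suffice. By Proposition 4, the total time is $k\,n^{2+1/(2+2\varepsilon)+o(1)}$. Part 1 follows because
$$2+\frac1{2+2\varepsilon}<2.49986674<2.4998668 .$$

Part 2 follows from part 1, Proposition 1, and Theorem 1.

For part 3, $u^{\mathrm R}$ takes time $O(n^2)$ via a minimum spanning tree, and $u^{\mathrm{NR}}$ takes time $O(n^2\log n)$ [5]. Grafting then takes time $O(n^2)$. So does each convex combination, since it is single linkage on an explicit matrix. $\blacksquare$

**Remark 1.** The improvement over $21/8$ does not depend on the recent results (M1) and (M2). Take $a=b=c=\Theta(n^{0.53})$, so that only Cases 1 and 4 occur. The rectangular bounds of Le Gall and Urrutia [15] give time $O(n^{2.06})$ for each product in Case 1, and hence clustering time $n^{2.53+o(1)}$. With (M1) alone and $a=b=c=\Theta(\sqrt n)$, the time is $n^{5/2+o(1)}$.

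**Remark 2.** Part 1 also covers methods outside [1]. For instance, the cycle motifs of Mémoli and Pinto [17] join two nodes that lie on a common closed chain with at most $\ell$ links. The resulting hierarchy is the single linkage of the flat expression $\min_{0<j<\ell}\max(A^j,(A^T)^{\ell-j})$.

### C. Long secondary chains

The running time in the proof of Theorem 2 grows linearly with $t+t'$. Breadth-first search reduces this dependence.

**Theorem 3.** *Fix $0\le\kappa\le3/4$. For $t,t'\le n^\kappa$, the ultrametric $u^{t,t'}$ can be computed deterministically in time $n^{2+s+o(1)}$, where*
$$s=\frac{\kappa+\sqrt{1+\kappa^2}}2 .$$

*Proof.* By Propositions 1 and 3 and by (4), it suffices to compute $[M^k]_\delta$ within this time for $M\in\{A,A^T\}$, $k\le n^\kappa$, and $\delta\ge0$.

Let $V_0=F_0$ be the Boolean identity matrix, and set
$$V_{j+1}=V_j\vee(F_j\star_\delta M),\qquad F_{j+1}=V_{j+1}\wedge\neg V_j .$$
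Row $x$ of this recursion is a breadth-first search from $x$ along the links of cost at most $\delta_x$. Hence $V_k=[M^k]_\delta$, and each position $(x,y)$ equals one in at most one frontier $F_j$.

All $k$ threshold products share the same slots. Use $c$-blocks with $c=\Theta(n^s)$, noting that $1/2\le s\le1$. Treat active pairs in different blocks as in Case 1. By (6), this costs $n^{\kappa+2+1/(4s)+o(1)}$ over all steps.

For pairs within a block, group the entries $(y,z)$ of each block by $y$ in advance. At step $j$, for every $(x,y)$ with $F_j(x,y)=1$, inspect the entries $(y,z)$ in the block of $x$ and check (5). Over all steps, each row inspects each entry of its block at most once. This costs $O(n^2c)$, plus $O(kn^2)$ for handling the frontiers.

Since $s=\kappa+1/(4s)$, every term is at most $n^{2+s+o(1)}$. $\blacksquare$

The exponent is below $2.553$ for $\kappa=0.1$ and below $2.622$ for $\kappa=0.22$. For $\kappa\ge9/40$ it is at least $21/8$, and repeated squaring with [9] remains faster.

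## V. Relation to Minimum Witness Products

Given Boolean $n\times n$ matrices $S$ and $T$, a *witness* for $(y,z)$ is an index $x$ with $S(y,x)=T(x,z)=1$. The *minimum witness product* records the least witness of each pair, or $n+1$ if there is none. Alman, Nogler, and Vassilevska Williams compute it in time $O(n^{2.4998668})$ [11, Theorem 8.5]. We know of no faster published algorithm, even for checking a proposed answer.

### A. Clustering verifies minimum witnesses

The next result shows that a better exponent for any one semi-reciprocal method with $t\ge3$ would carry over to this verification problem. It uses the familiar device of arranging nodes in cyclic layers.

**Theorem 4.** *Fix $t,t'\ge1$ with $\ell:=t+t'\ge3$. Given $S$, $T$, and $C\in\{1,\dots,n+1\}^{n\times n}$, one can decide whether $C$ is the minimum witness product of $S$ and $T$ with $O(n^2)$ operations and one computation of $u^{t,t'}$ on a network of $\ell n$ nodes.*

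*Proof.* First check that every entry $C(y,z)\le n$ is a witness for $(y,z)$, and reject otherwise. Call an index $x$ *violating* if it is a witness for some $(y,z)$ with $x<C(y,z)$. It remains to decide whether a violating index exists.

Take nodes $(i,v)$ with layer $0\le i<\ell$ and $1\le v\le n$, and set
$$\begin{aligned}
A\big((0,x),(1,y)\big)&=1 &&\text{if } S(y,x)=1,\\
A\big((1,y),(2,z)\big)&=n+2-C(y,z) &&\text{for all } y,z,\\
A\big((i,z),(i+1,z)\big)&=1 &&\text{for } 2\le i\le\ell-2,\\
A\big((\ell-1,z),(0,x)\big)&=1 &&\text{if } T(x,z)=1 .
\end{aligned}$$
All other dissimilarities between distinct nodes equal $n+2$.

Fix $x$, and put $p=(0,x)$ and $r=n+1-x$. We claim that $x$ is violating if and only if $u^{t,t'}(p,q)\le r$ for some $q\ne p$. The theorem follows, since this condition can be read off the output for all $x$ in time $O(n^2)$.

By (1), the condition holds exactly when some $q\ne p$ satisfies
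$$A^t(p,q)\le r\quad\text{and}\quad A^{t'}(q,p)\le r. \tag{7}$$

Suppose that (7) holds. Concatenate the two chains and delete immediate repetitions of nodes. The result is a closed chain through $p$, of cost at most $r$, with between $1$ and $\ell$ links. Each link advances the layer by one modulo $\ell$, so there are exactly $\ell$ links. The chain must be
$$(0,x),\ (1,y),\ (2,z),\ \dots,\ (\ell-1,z),\ (0,x),$$
with $S(y,x)=T(x,z)=1$ and $n+2-C(y,z)\le n+1-x$. The last inequality says that $x<C(y,z)$, so $x$ is violating.

Conversely, a violating $x$ yields such a chain, and its node in layer $t$ satisfies (7). $\blacksquare$

**Remark 3.** Let $S=T$ be the adjacency matrix of a graph, and let $C$ equal $n+1$ on edges and $1$ elsewhere. The violating indices are then the vertices that lie in triangles. So no semi-reciprocal method with fixed $t\ge3$ shares the nearly quadratic complexity of the two extreme methods, unless triangle detection does too.

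### B. Minimum witnesses compute clusterings

In the other direction, any minimum witness algorithm can replace (M2), at some loss in the exponent. The proof pays for a scan whenever it settles many outputs, a charging idea also used by Larsen and Williams [16].

**Proposition 5.** *Suppose that minimum witness products can be computed deterministically in time $O(n^{2+\gamma})$, where $0\le\gamma\le1/2$. Then all outputs in Theorem 2 can be computed, without error, in expected time $n^{2+f+o(1)}$, where*
$$f=\frac{\gamma+\sqrt{\gamma^2+2}}4 .$$

*Proof.* It suffices to compute one threshold product within this bound. Put $s=1/(4f)\in[1/2,1]$ and $L=n^{f-\gamma}\ge1$, and use $c$-blocks with $c=\Theta(n^s)$. The identity $8f^2-4\gamma f=1$ gives $c/L=\Theta(n^f)$.

Let $Z$ be the partial output produced by Case 1, which takes time $n^{2+f+o(1)}$ by (6). For an entry $e=(y,z)$, define
$$D(e):=\{x:\ V(x,y)=1,\ \ \sigma(x)\ge\sigma(y,z),\ \ Z(x,z)=0\}.$$
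These rows all lie in the block of $e$. We only ever set $Z(x,z)=1$ for rows $x\in D(e)$. The sets $D(e)$ therefore only shrink, and $Z$ equals (3) once all of them are empty.

*Large sets.* Visit each entry $e$ once. Draw $d=\lceil30(c/L)\ln n\rceil$ slots from its block, independently and uniformly. If at least $dL/c$ of the draws hold a row of $D(e)$, scan the block and set $Z(x,z)=1$ for all $x\in D(e)$.

Condition on the earlier visits. By Chernoff's bounds, an entry with $|D(e)|\le L/2$ is scanned with probability at most $n^{-5}$, and one with $|D(e)|\ge2L$ is skipped with probability at most $n^{-5}$. With probability at least $1-n^{-3}$, neither event ever occurs. In that case every scan settles more than $L/2$ outputs, so there are at most $2n^2/L$ scans. The pass then costs $O(n^2(c/L)\log n)$ and leaves $|D(e)|<2L$ for every $e$.

*Small sets.* Order the indices $x$ by decreasing $\sigma(x)$, and compute the minimum witness product of $V^T$ and $\neg Z$. For $e=(y,z)$, the returned witness $x$ belongs to $D(e)$ whenever $D(e)$ is nonempty. Set $Z(x,z)=1$ for all returned witnesses that belong to their sets, and repeat until nothing changes. Each round shrinks every nonempty set. In the likely case above there are $O(L)$ rounds, which cost $O(Ln^{2+\gamma})=O(n^{2+f})$.

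The output is always correct. The worst-case time is $O(n^4)$, so the unlikely case adds only $O(n)$ to the expectation. $\blacksquare$

## VI. Conclusion

The intermediate ultrametrics of [1] can be computed without the dioid powers that define them. Row tests suffice, and batching these tests lowers the exponent for every fixed method from just under $2.625$ to $2.4998668$. Theorem 4 and Proposition 5 bound the complexity of semi-reciprocal clustering from below and above in terms of minimum witness problems. Two questions remain open: whether the loss in Proposition 5 can be removed, and whether the min-max product can be beaten for secondary chains of every length.
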